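# Model-Based Nonlinear Periodic Event-Triggered Control with Compensated Resets: The Transmission Cost of a Known Prediction Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** In model-based periodic event-triggered control, the actuator runs an inexact prediction of the closed loop, and the sensor resets it to the measured state. We show that sending a different, compensated value changes how the prediction error determines the amount of communication. We assume that the sensor knows the plant and the prediction exactly, that packets carry real vectors, and that the feedback is exponentially stabilizing.

Without disturbances, a single transmission then stabilizes a smooth nonlinear plant. This holds on a prescribed level set, with a prescribed convergence speed, if the prediction error and the sampling period are below a threshold. It holds locally for almost every stable linearization of the prediction, however inaccurate.

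For tracking a known reference with a prediction of accuracy $\varepsilon$ and a tolerance $M\varepsilon$, we determine the worst-case minimal number of transmissions up to a constant factor in $M$, provided that $M$ is large and $M^2\varepsilon$ is small. A threshold mechanism attains this number. Finitely many transmissions suffice for some $M$ exactly when the open-loop linearization has an exponential dichotomy, and then one suffices. For stationary ergodic references, the minimal rate is $o(1/\ln M)$, whereas resets to the measured state need at least $(\lambda_1-o(1))/\ln M$, with $\lambda_1$ the largest open-loop Lyapunov exponent. For periodic references, and for independent maneuvers without a zero Lyapunov exponent, the rate decays at least as a power of $M$.

## I. Introduction

A central question for Networked Control Systems is how rarely information may be sent without losing stability or performance [1]. Periodic event-triggered control (PETC) addresses it by checking a trigger rule at fixed sampling times and transmitting only when the rule is violated [2]. Model-based control addresses it by letting the actuator predict the plant state between transmissions [3]. For linear systems, combinations of model-based and event-triggered control were developed in [4]–[6].

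Hertneck, Linsenmayer and Allgöwer [7] proposed a model-based PETC mechanism for nonlinear systems whose actuator can only evaluate a simple sampled-data prediction. Their stability and performance guarantees hold regardless of the prediction error. They note that one transmission would suffice if the prediction were exact, and that otherwise the savings depend on its quality. They do not quantify this dependence. Other work saves transmissions by learning a better model [8], or by sending input sequences [9] or coefficients of basis functions [10].

In this paper, we keep the actuator and the packet format of [7], and we ask how many transmissions the prediction error really costs. The trigger mechanism of [7] has both the true dynamics and a copy of the prediction. The errors that the actuator will make are therefore known at the sensor in advance. Instead of the measured state, the sensor can send a value whose deviation from that state cancels their unstable effect. We call this a *compensated reset*.

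Our results assume exact knowledge at the sensor, real-valued packets and an exponentially stabilizing feedback. Except for Theorem 3(c), they assume that there are no disturbances.

1. **Regulation.** One transmission achieves the control objective of [7] on the whole level set if the prediction error and the sampling period are below a positive threshold (Theorem 1). Locally, no accuracy is needed. A rank condition is necessary and sufficient, and it holds for almost every stable linearization of the prediction (Theorem 2).
2. **Tracking.** For a reference known in advance, we give matching upper and lower bounds on the number of transmissions for every horizon (Theorem 3). They are worst-case over predictions of accuracy $\varepsilon$. They match up to a constant factor in the tolerance, for tolerances between the orders $\varepsilon$ and $\sqrt\varepsilon$.
3. **Rates.** We evaluate these bounds for several classes of references (Theorem 4). Instability of the plant does not by itself cost any transmissions. What costs transmissions is the absence of an exponential dichotomy, caused for example by neutral modes or by increases in the number of unstable directions. For every stationary ergodic reference with a positive open-loop Lyapunov exponent, compensation beats every trigger rule with state resets by a factor that grows without bound.

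Several earlier ideas are close to ours. Garcia and Antsaklis [11] observe for linear model-based control that special update conditions leave the unstable modes unexcited. Tube-based predictive control optimizes the initial nominal state [12], and stable inversion solves unstable dynamics backward in time [13]. Extending each segment as far as possible is a classical method in data fitting [14].

Mathematically, our problem is one of piecewise shadowing. Shadowing under hyperbolicity [15] and its converse [16] are the models for Theorem 4(i). Power laws for shadowing times were predicted in [17] and proved for linear skew products with a one-dimensional fiber in [18], [19]. Shadowing is applied to data rates in [20]. To our knowledge, these tools have not been used to choose the reset value in model-based PETC or to characterize the resulting number of transmissions.

Section II describes the setup, and Section III the accuracy of the prediction. Section IV collects results on linear difference equations. Section V contains the mechanism, the main results and an example, and Section VI concludes. The proofs are in the appendix.

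*Notation.* The Euclidean norm is $|\cdot|$, and the induced norm is $\|\cdot\|$. The singular values of a matrix are $s_1\ge s_2\ge\dots$, and $\wedge^i$ is the $i$-th exterior power, so that $\|\wedge^iB\|=s_1(B)\cdots s_i(B)$. A matrix is Schur if its spectral radius is below one. Intervals of sampling indices are written $[a,b]$. The letter $C\geq1$ denotes constants that may change from line to line. They depend on the problem data, but not on $\varepsilon$, $r$, $M$, $T$ or $x_0$.

## II. Setup

### A. Control System

The plant is
$$\dot x=f(x,u),\qquad x(t)\in\mathbb R^n, \tag{1}$$
where $f$ is $C^2$ with bounded first and second derivatives. Since we only consider bounded trajectories, these bounds can be arranged by modifying $f$ outside a compact set.

The input is constant on sampling intervals of length $h$. With $x_k=x(kh)$, we obtain the exact discretization
$$x_{k+1}=F(x_k,u_k). \tag{2}$$
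The map $F$ also has bounded first and second derivatives, and $F_x$ has a bounded inverse.

Let $\mathcal T\subseteq\mathbb N_0$, with $0\in\mathcal T$, be the set of transmission times. The actuator implements
$$u_k=\kappa_k(\hat x_k),\qquad 
\hat x_k=\begin{cases}z_k,&k\in\mathcal T,\\ f_{p,k-1}(\hat x_{k-1}),&k\notin\mathcal T,\end{cases} \tag{3}$$
where $z_k\in\mathbb R^n$ is the transmitted value. The feedback laws $\kappa_k$ are $C^1$ with uniformly bounded derivatives, and the prediction functions $f_{p,k}$ are continuous. We write $e_k=x_k-\hat x_k$ for the error and $G_k(x)=F(x,\kappa_k(x))$ for the ideal closed loop.

### B. Triggering Strategy

A *strategy* is a choice of $\mathcal T$ and of the values $z_k$. It uses *state resets* if $z_k=x_k$ for all $k\in\mathcal T$, as in [3]–[7]. The sensor measures $x_k$ at every sampling time and knows $F$, $\kappa_k$ and $f_{p,k}$, including for future $k$. Our lower bounds apply to all strategies with this knowledge.

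### C. Convergence Criterion and Control Objectives

The first objective is *regulation*, as in [7]. Here $\kappa_k=\kappa$, $f_{p,k}=f_p$, $f(0,0)=0$ and $\kappa(0)=0$. Let $g(x)=f(x,\kappa(x))$.

**Assumption 1.** There are a positive definite $C^2$ function $V$ with $V''(0)\succ0$, a level $c>0$, and a class $\mathcal K$ function $\gamma$ with $\gamma'(0)=2\alpha\in(0,\infty)$, such that $\mathcal X_{2c}=\{x:V(x)\le2c\}$ is compact and
$$V'(x)g(x)\le-\gamma(V(x))\quad\text{on }\mathcal X_{2c}.$$

Compared with [7], this additionally requires exponential convergence near the origin. For $\sigma\in(0,1)$, let $S(t,x_0)$ solve $\dot S=-\sigma\gamma(S)$ with $S(0,x_0)=V(x_0)$. We require
$$V(x(t))\le S(t,x_0)\quad\text{for all }t\ge0. \tag{4}$$
This implies the criterion $V(x(t+h))\le S(t,x_0)$ of [7].

The second objective is *tracking*. Here $h$ is fixed, and $(\bar x_k,\bar u_k)$ is a bounded solution of (2) with $\kappa_k(\bar x_k)=\bar u_k$ and $x_0=\bar x_0$. For instance, $\kappa_k(x)=\kappa(x,w_k)$ may depend on a planned command $w_k$. Then $\bar x$ is the ideal response to this command, which the actuator can only approximate through its prediction.

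**Assumption 2.** There are $r_0>0$, $\rho\in(0,1)$, $K_0\ge1$ and norms $|\cdot|_k$ with $|x|\le|x|_k\le K_0|x|$, such that
$$|G_k(x)-\bar x_{k+1}|_{k+1}\le\rho\,|x-\bar x_k|_k\quad\text{whenever }|x-\bar x_k|\le r_0 .$$

As in [7], the objective concerns both components of the closed-loop state. A strategy *keeps the tolerance* $r$ on $[0,T]$ if
$$|x_k-\bar x_k|\le r\quad\text{and}\quad|\hat x_k-\bar x_k|\le r\qquad\text{for }k\in[0,T]. \tag{5}$$

## III. Accuracy of the Sampled-Data Prediction

For regulation, we measure the accuracy of the prediction by
$$|f_p(z)-z-hg(z)|\le\varepsilon h|z|\quad\text{on }\mathcal X_{2c}. \tag{6}$$
Consistent explicit Runge–Kutta discretizations of $g$ satisfy (6) with $\varepsilon=O(h)$. Since $f_p$ need only be continuous, interpolated look-up tables and regression models are admitted as well.

For tracking, the prediction is *$\varepsilon$-accurate* if
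$$|f_{p,k}(z)-G_k(z)|\le\varepsilon\quad\text{whenever }|z-\bar x_k|\le r_0.$$
Let $A_k=F_x(\bar x_k,\bar u_k)$ be the *open-loop* linearization, and let $\Phi(k,j)$ be its transition matrix. If $k+1\notin\mathcal T$, then
$$e_{k+1}=A_ke_k+d_k+\varphi_k,\qquad d_k=G_k(\hat x_k)-f_{p,k}(\hat x_k), \tag{7}$$
where $\varphi_k=F(\hat x_k+e_k,u_k)-F(\hat x_k,u_k)-A_ke_k$. The bounds on the derivatives give
$$|\varphi_k|\le C\,(|\hat x_k-\bar x_k|+|e_k|)\,|e_k| . \tag{8}$$
A state reset starts (7) from zero. A compensated reset chooses the initial value of (7), and in doing so also changes the forcing.

Let $N(T,\varepsilon,r)$ be the supremum, over all $\varepsilon$-accurate predictions, of the least number of transmissions that keeps the tolerance $r$ on $[0,T]$. The minimal transmission rate for the gain $M$ is
$$R(M)=\limsup_{\varepsilon\to0}\ \limsup_{T\to\infty}\ \frac{N(T,\varepsilon,M\varepsilon)}{T}.$$
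We define $R_s(M)$ in the same way, but allow only state resets. Both rates are nonincreasing in $M$.

## IV. Preliminaries

### A. A Gain for the Open-Loop Linearization

Consider the linear equation
$$e_{k+1}=A_ke_k+d_k. \tag{9}$$
For $a\le b$, define
$$\Gamma(a,b)=\max_{|d_a|,\dots,|d_{b-1}|\le1}\ \ \min_{e\text{ solves (9) on }[a,b]}\ \ \max_{a\le k\le b}|e_k| .$$
The initial value is chosen here with knowledge of the forcing.

Let $H(T,M)$ be the largest number of intervals $[a_i,b_i]\subseteq[0,T]$ with $b_i\le a_{i+1}$ and $\Gamma(a_i,b_i)>M$. Set $\bar H(M)=\limsup_{T\to\infty}H(T,M)/T$.

The gain $\Gamma$ is monotone under inclusion of intervals. Hence $H(T,M)$ is attained, for all $T$ simultaneously, by the intervals
$$a_1=0,\qquad b_i=a_{i+1}=\min\{b:\Gamma(a_i,b)>M\} \tag{10}$$
that lie in $[0,T]$. The construction stops if the set in (10) is empty.

We use three elementary estimates. First, choosing $e_a=0$ gives
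$$\Gamma(a,b)\le e^{C(b-a)}. \tag{11}$$
Second, let $\Gamma_B$ be the gain on $[0,J]$ of the matrices $B_j=\Phi(a+(j+1)m,a+jm)$. Then
$$\Gamma_B\le\Gamma(a,a+Jm)\le e^{Cm}(1+\Gamma_B). \tag{12}$$
For the left inequality, force only the last step of each block. For the right one, accumulate the forcing over each block, solve at the block ends, and fill in the blocks forward.

Third, let $\Gamma^{(s)}$ be the gain of the matrices $e^sA_k$, where $s\ge0$. Multiplying $e_k$ by $e^{sk}$ gives
$$\Gamma(0,\ell)\le e^{s\ell}\,\Gamma^{(s)}(0,\ell). \tag{13}$$

The sequence $(A_k)$ has an *exponential dichotomy* on $\mathbb N_0$ if there are projections $Q_k$ with $Q_{k+1}A_k=A_kQ_k$, and a number $\varrho\in(0,1)$, such that
$$\|\Phi(k,j)(I-Q_j)\|+\|\Phi(j,k)Q_k\|\le C\varrho^{k-j}\quad\text{for }k\ge j\ge0 .$$
This permits arbitrarily strong instability.

**Proposition 1** (discrete Perron–Maizel theorem, see [21]). *Let $A_k$ and $A_k^{-1}$ be bounded. Then $(A_k)$ has an exponential dichotomy on $\mathbb N_0$ if and only if (9) has a bounded solution on $\mathbb N_0$ for every bounded forcing.*

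Both properties are equivalent to $\sup_b\Gamma(0,b)<\infty$. Indeed, the Green function of a dichotomy bounds $\Gamma$, and a uniform bound on $\Gamma$ yields bounded solutions on $\mathbb N_0$ by compactness.

### B. Products of Matrices

If $(A_k)$ is stationary and ergodic, the Furstenberg–Kesten theorem [22] gives constants $\lambda_1\ge\dots\ge\lambda_n$, the Lyapunov exponents, with
$$\frac1m\ln\|\wedge^i\Phi(m,0)\|\to\lambda_1+\dots+\lambda_i\quad\text{almost surely}. \tag{14}$$

The next lemma converts information on singular values into a bound on the gain that does not depend on the horizon. Its hypothesis is borrowed from the avalanche principle [23], [24]. We set $s_0=\infty$ and $s_{n+1}=0$.

**Lemma 1.** *Let $B_0,\dots,B_{J-1}$ be invertible, and let $\nu\in\{0,\dots,n\}$, $\omega\in(0,1]$ and $\mu\omega\ge12$. Suppose that, for all admissible $j$,*
$$s_\nu(B_j)\ge\mu,\qquad s_{\nu+1}(B_j)\le\mu^{-1},\qquad
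\|\wedge^\nu(B_{j+1}B_j)\|\ge\omega\,\|\wedge^\nu B_{j+1}\|\,\|\wedge^\nu B_j\| .$$
*Then $\Gamma_B\le13/\omega$.*

*Proof.* See Appendix A. ∎

We also need a standard large deviation estimate. We include its derivation because irreducibility cannot be assumed here.

**Lemma 2.** *Let $Y_m$ be a product of $m$ independent, identically distributed matrices from a finite set of invertible matrices, with largest Lyapunov exponent $\lambda$. For every $\eta>0$, the probability that $|\ln\|Y_m\|-m\lambda|>\eta m$ decays exponentially in $m$.*

*Proof.* See Appendix B. ∎

## V. Model-Based PETC with Compensated Resets

### A. Regulation with One Transmission

The first theorem shows that the single transmission, which [7] associates with an exact prediction, suffices for every prediction below a fixed error threshold.

**Theorem 1.** *Let Assumption 1 hold, and let $\sigma\in(0,1)$. There are $\eta^*,\beta,C>0$, independent of $h$, with the following property. Let $\varepsilon+h\le\eta^*$, and let $f_p$ be continuous and satisfy (6). Then for every $x_0\in\mathcal X_c=\{x:V(x)\le c\}$ there is a value $z_0$ with*
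$$|z_0-x_0|\le C(\varepsilon+h)|x_0|$$
*such that the strategy $\mathcal T=\{0\}$ satisfies the convergence criterion (4) and*
$$|x(t)|+|\hat x_{\lfloor t/h\rfloor}|\le Ce^{-\beta t}|x_0|\quad\text{for all }t\ge0 .$$

*Proof.* See Appendix C. ∎

Near the origin, the prediction need not resemble the plant at all. Fix $h$, and let $f_p$ be $C^1$ with $f_p(0)=0$. Write
$$A=F_x(0,0),\qquad B=F_u(0,0),\qquad K=\kappa'(0),\qquad P=f_p'(0).$$
Let $Q$ be the spectral projection of $A$ for the eigenvalues of modulus at least one. For Schur $P$, define
$$\Pi(P)=\sum_{j\ge0}A^{-j-1}QBKP^j .$$

**Theorem 2.** *Let $P$ be Schur. The following are equivalent.*

*(a) There are $C$ and $\varrho\in(0,1)$ such that, for every sufficiently small $x_0$, one transmission achieves $|x_k|+|\hat x_k|\le C\varrho^k|x_0|$ for all $k$.*

*(b) $\operatorname{rank}\Pi(P)=\operatorname{rank}Q$.*

*In this case, $z_0$ can be chosen as a $C^1$ function of $x_0$. If $A+BK$ is Schur, then (b) holds on an open subset of full measure of the Schur matrices. If in addition $\operatorname{rank}Q\le1$, it holds for every Schur matrix.*

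*Proof.* See Appendix D. ∎

**Remark 1.** The same proof shows that (a) can hold with the state reset $z_0=x_0$ only if $\Pi(P)=-Q$. Thus, compensation replaces an exact matching condition on the prediction by a generic rank condition.

### B. Model-Based Triggering Mechanism for Tracking

The mechanism for tracking uses an ordinary threshold $\Delta$ on the error. Only the transmitted value is unusual.

> **Algorithm 1.** Triggering mechanism at sampling time $k$.
>
> 1. If $k>0$, set $\hat x^-\leftarrow f_{p,k-1}(\hat x_{k-1})$.
> 2. If $k>0$ and $|x_k-\hat x^-|\le\Delta$, set $\hat x_k\leftarrow\hat x^-$ and do not transmit.
> 3. Otherwise, for $z\in\mathbb R^n$, consider the solution of (2), (3) that starts from $(x_k,z)$ and has no further transmissions. Let $J(z)\in\mathbb N_0\cup\{\infty\}$ be the first $j$ for which it has $|e_{k+j}|>\Delta/2$. Transmit a maximizer $z$ of $J$, and set $\hat x_k\leftarrow z$.

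The sets $\{z:J(z)>j\}$ are compact and nested, and the one for $j=0$ contains $x_k$. Hence a maximizer exists, and it satisfies $|x_k-z|\le\Delta/2$.

**Theorem 3.** *Let Assumption 2 hold. There are constants $1\le C_0\le C$ such that the following statements hold.*

*(a) Let $C\varepsilon\le r\le1/C$ and $\Delta=r/C_0$. For every $\varepsilon$-accurate prediction and every $T$, Algorithm 1 keeps the tolerance $r$, and its number of transmissions in $[0,T]$ is at most*
$$1+H\Big(T,\frac{r}{C(\varepsilon+r^2)}\Big). \tag{15}$$

*(b) Let $Cr^2\le\varepsilon$. There is an $\varepsilon$-accurate prediction such that, for every $T$, every strategy that keeps the tolerance $r$ on $[0,T]$ makes at least $1+H(T,4r/\varepsilon)$ transmissions.*

*(c) In the setting of (a), add to (2) a disturbance $|v_k|\le\delta$ that is unknown to the sensor. Suppose that $\|\Phi(k,j)\|\le K_1e^{\lambda(k-j)}$ for $k\ge j$, with $\lambda>0$. There is a constant $C'$, which also depends on $K_1$ and $\lambda$, such that for $0<C'\delta<r$ the tolerance is still kept, and the bound (15) increases by at most*
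$$T\,\frac{\lambda+C'r}{\ln\big(r/(C'\delta)\big)} .$$

*Proof.* See Appendix E. ∎

In particular, if $M\ge C$ and $CM^2\varepsilon\le1$, then for every $T$,
$$1+H(T,4M)\ \le\ N(T,\varepsilon,M\varepsilon)\ \le\ 1+H\big(T,M/(2C)\big). \tag{16}$$
The minimal number of transmissions for the nonlinear system is thus determined by the open-loop linearization. The feedback affects only the constant $C$.

**Remark 2.** Keeping the tolerance requires only that $|x_k-z|\le\Delta$ at transmissions. It is therefore not endangered by an inexact maximization in step 3. Limiting the look-ahead to $L$ steps adds at most $T/L$ to the bounds in (a) and (c).

**Remark 3.** For an unstable plant, operation with a single transmission does not survive unknown disturbances. Part (c) bounds their cost by a term that does not contain $\varepsilon$. Our results count packets, and they do not circumvent the lower bounds on the bit rate in [25].

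### C. Comparison of Compensated Resets and State Resets

We now evaluate (16). For random references, we assume that Assumption 2 and the bounds of Section II hold with deterministic constants. The sensor knows the realization in advance.

A reference consists of *independent maneuvers* if it is built as follows. There is a finite set of input sequences of a common length, each of which steers a fixed state back to itself. These sequences are drawn independently, with fixed positive probabilities, and concatenated. The *monodromy matrix* of a maneuver is the transition matrix $\Phi$ across it. After a uniformly random shift of the time origin, $(A_k)$ is stationary and ergodic. This shift does not affect $\bar H$.

**Theorem 4.** *Let Assumption 2 hold.*

*(i) The following are equivalent.*

- *The sequence $(A_k)$ has an exponential dichotomy on $\mathbb N_0$.*
- *There is $C$ such that, for $C\varepsilon\le r\le1/C$ and every $\varepsilon$-accurate prediction, Algorithm 1 with $\Delta=r/C_0$ keeps the tolerance $r$ forever and transmits only at $k=0$.*
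- *There are $M$ and arbitrarily small $\varepsilon$ such that, for every $\varepsilon$-accurate prediction, finitely many transmissions keep the tolerance $M\varepsilon$ forever.*

*(ii) Let the reference be periodic. Let $q$ be the size of the largest Jordan block of its monodromy matrix that has an eigenvalue on the unit circle. If there is no such block, the statements in (i) hold. Otherwise, for large $M$,*
$$C^{-1}M^{-1/q}\le R(M)\le CM^{-1/q}.$$

*(iii) Let $(A_k)$ be stationary and ergodic. Then, almost surely,*
$$\lim_{M\to\infty}R(M)\ln M=0,\qquad\text{whereas}\qquad\liminf_{M\to\infty}R_s(M)\ln M\ge\lambda_1 .$$

*(iv) Let the reference consist of independent maneuvers. If no Lyapunov exponent is zero, there is $\theta_1>0$ such that, almost surely,*
$$R(M)\le M^{-\theta_1}\quad\text{for large }M.$$
*If two monodromy matrices have no eigenvalue on the unit circle and have different numbers of unstable eigenvalues, there is $\theta_2>0$ such that, almost surely,*
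$$R(M)\ge M^{-\theta_2}\quad\text{for large }M.$$

*Proof.* See Appendix F. ∎

Part (iii) requires neither hyperbolicity nor mixing. If $\lambda_1>0$, it shows that no trigger rule with state resets comes within a constant factor of Algorithm 1 as $M\to\infty$. Under the first hypothesis of (iv), the average time between transmissions then improves from at most logarithmic to at least polynomial in $M$.

**Remark 4.** The upper bounds are proved for $\bar H$, so they also apply with $M=(C\varepsilon)^{-1/2}$ in (16). As $\varepsilon\to0$, every fixed tolerance can therefore be kept at the rates $O(\varepsilon^{1/(2q)})$, $o(1/\ln(1/\varepsilon))$ and $O(\varepsilon^{\theta_1/2})$ in the cases (ii), (iii) and (iv), respectively. We do not claim lower bounds for fixed tolerances, nor that $\theta_1$ and $\theta_2$ can be chosen equal.

### D. The Pendulum Example

The example in [7] is
$$\dot x_1=x_2,\qquad\dot x_2=0.1(\sin x_1-u\cos x_1),\qquad
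\kappa(x)=\frac{31.6x_1+40.4x_2+\sin x_1}{\cos x_1},$$
with $h=2.77\cdot10^{-5}$ and the erroneous prediction $f_p(z)=z+1.05\,h\,g(z)$. In the simulation reported there, the mechanism keeps transmitting, at intervals of at least $2.5$ s.

The linearized plant has the single unstable eigenvalue $\lambda=\sqrt{0.1}$, and both $A+BK$ and $P$ are Schur. By Theorem 2, one transmission stabilizes the upright position locally with this same prediction.

The function $g$ is linear, with matrix $G=\begin{pmatrix}0&1\\-3.16&-4.04\end{pmatrix}$. For $h\to0$, the linearized reset condition $Qx_0+\Pi z=0$ from Appendix D becomes
$$(\lambda,\ 1)\,x_0=(3.26,\ 4.04)\,(\lambda I-1.05\,G)^{-1}z\approx(0.2954,\ 0.9544)\,z .$$
To first order, the sensor may thus send the true angle, together with the modified velocity $0.022\,x_1+1.048\,x_2$. The exact value also contains the nonlinear correction given by the stable manifold.

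## VI. Conclusion

We studied model-based PETC in which the sensor uses its knowledge of the plant to compensate the errors of the actuator's prediction. For an exponentially stabilizing feedback and without disturbances, regulation then needs one transmission if the prediction error and the sampling period are small. Locally, it needs one transmission for almost every stable linearization of the prediction.

For tracking with tolerances between the orders $\varepsilon$ and $\sqrt\varepsilon$, the worst-case minimal number of transmissions is determined by a gain of the open-loop linearization, up to a constant factor in the tolerance. Along stationary ergodic references, the logarithmic cost that instability imposes on state resets disappears. The exact exponent for independent maneuvers, and lower bounds for larger tolerances, remain open.

## Appendix

### A. Proof for Lemma 1

Take singular value decompositions $B_j=U_j\Sigma_jV_j^\top$. Write $\Sigma_j=\operatorname{diag}(\Sigma_j^+,\Sigma_j^-)$, where $\Sigma_j^+$ has size $\nu$. Let $W_j=V_{j+1}^\top U_j$, and let $W_j^+$ be its upper left $\nu\times\nu$ block. Empty blocks are omitted.

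The matrix $\wedge^\nu\Sigma_j/\|\wedge^\nu B_j\|$ has norm one. It differs by at most $\mu^{-2}$ from the projection onto the first basis vector. The third hypothesis therefore gives
$$\omega\le|\det W_j^+|+2\mu^{-2}.$$
All singular values of $W_j^+$ are at most one. Hence the smallest is at least $|\det W_j^+|\ge\omega/2$.

Given $|d_j|\le1$, we look for a solution of $e_{j+1}=B_je_j+d_j$ in the form
$$e_j=V_j\big((\Sigma_j^+)^{-1}y_j,\ w_j\big),\qquad 0\le j\le J-1,$$
with $w_0=0$ and $y_{J-1}=0$. Then $B_je_j=U_j(y_j,\Sigma_j^-w_j)$. The equations for $j\le J-2$ become
$$(0,w_{j+1})-W_j(y_j,0)=V_{j+1}^\top d_j+W_j(0,\Sigma_j^-w_j)-\big((\Sigma_{j+1}^+)^{-1}y_{j+1},0\big).$$

For a given right-hand side $\xi$, the left-hand side determines $y_j$ and $w_{j+1}$ uniquely, with $|y_j|\le2|\xi|/\omega$ and $|w_{j+1}|\le3|\xi|/\omega$. Use the norm $\max_j\max\{|y_j|,|w_j|\}$. In this norm, the system is a fixed point equation with Lipschitz constant $6/(\mu\omega)\le1/2$, and its solution has norm at most $6/\omega$.

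Hence $|e_j|\le12/\omega$ for $j\le J-1$. Finally, $e_J=B_{J-1}e_{J-1}+d_{J-1}$ satisfies $|e_J|\le13/\omega$. ∎

### B. Proof for Lemma 2

For the upper tail, choose $m_0$ with $\mathbb E\ln\|Y_{m_0}\|\le m_0(\lambda+\eta/2)$. Split the product into blocks of length $m_0$, and apply submultiplicativity and Hoeffding's inequality.

For the lower tail, we use two known facts.

- The largest exponent of a block triangular product is the maximum of the largest exponents of its diagonal blocks [26].
- If the matrices have no common nontrivial invariant subspace, then $\frac1m\mathbb E\ln|Y_mv|\to\lambda$ uniformly over unit vectors $v$ ([26]; [27, Theorem 4.28]).

Choose a common block triangular form with irreducible diagonal blocks. Up to a constant factor, $\|Y_m\|$ dominates the norm of each diagonal block. By the first fact, we may thus assume irreducibility.

By the second fact, there is $m_0$ such that the increments
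$$\ln|Y_{(j+1)m_0}v|-\ln|Y_{jm_0}v|$$
have conditional mean at least $m_0(\lambda-\eta/2)$, given the first $jm_0$ factors. They are bounded, so Azuma's inequality gives the claim. ∎

### C. Proof for Theorem 1

Let $\eta=\varepsilon+h$. We decrease $\eta^*$ finitely many times, and all constants are independent of $\eta\le\eta^*$.

Choose $\sigma\alpha<\beta_0<\beta<\alpha$ such that no eigenvalue of $A_c=f_x(0,0)$ has real part $-\beta$. On $\mathcal X_{2c}$, the quantities $V(x)$, $\gamma(V(x))$ and $|x|^2$ are comparable, and $|V'(x)|\le C|x|$.

**Step 1: The prediction.** Fix $z\in\mathcal X_{2c}$, and run the prediction from $\hat x_0=z$. Let $\zeta(t)$ interpolate the values $\hat x_k$ linearly, and let $u(t)=\kappa(\hat x_{\lfloor t/h\rfloor})$.

If $\hat x_k\in\mathcal X_{2c}$, then (6) gives $|\zeta(t)-\hat x_k|\le Ch|\hat x_k|$ on $[kh,(k+1)h]$. On this interval, therefore,
$$|\dot\zeta-g(\zeta)|\le C\eta|\zeta|,\qquad |d(t)|\le C\eta|\zeta|,\quad\text{where }d=f(\zeta,u)-\dot\zeta .$$
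It follows that
$$\tfrac{d}{dt}V(\zeta)\le-(1-C\eta)\gamma(V(\zeta))\quad\text{while }\zeta\in\mathcal X_{2c}.$$
By induction on $k$, the curve $\zeta$ remains in $\mathcal X_{2c}$.

For small $\eta$, we have $(1-C\eta)\gamma(s)\ge2\beta s$ on a fixed neighborhood of $s=0$. The value $V(\zeta)$ enters this neighborhood within a uniformly bounded time. Consequently,
$$|\zeta(t)|+|u(t)|+|\hat x_{\lfloor t/h\rfloor}|\le Ce^{-\beta t}|z|,\qquad|d(t)|\le C\eta e^{-\beta t}|z| . \tag{17}$$

**Step 2: A plant trajectory near the prediction.** The function $x=\zeta+e$ solves (1) with the input $u$ if and only if
$$\dot e=A_ce+w[e],\qquad w[e]=f(\zeta+e,u)-f(\zeta,u)-A_ce+d . \tag{18}$$
Let $Q_\beta$ be the spectral projection of $A_c$ for the eigenvalues with real part above $-\beta$. On $[T_0,\infty)$, consider
$$e(t)=\int_{T_0}^te^{A_c(t-s)}(I-Q_\beta)\,w[e](s)\,ds-\int_t^\infty e^{A_c(t-s)}Q_\beta\, w[e](s)\,ds \tag{19}$$
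in the norm $\|e\|_\beta=\sup_{t\ge T_0}e^{\beta t}|e(t)|$.

Since $A_c+\beta I$ has no imaginary eigenvalue, the integral operator in (19) is bounded in this norm, uniformly in $T_0$. By (17), the map $e\mapsto w[e]$ has Lipschitz constant at most $Ce^{-\beta T_0}$ on the unit ball. Fix $T_0$ so that the composition has Lipschitz constant at most $1/2$.

We have $\|w[0]\|_\beta\le C\eta|z|$. For small $\eta$, equation (19) thus has a unique solution in the unit ball, and its norm is at most $C\eta|z|$. This solution satisfies (18). Extend it backward to $[0,T_0]$ by (18). Gronwall's inequality gives
$$|e(t)|\le C_1\eta\, e^{-\beta t}|z|\quad\text{for all }t\ge0 . \tag{20}$$

Define $\psi(z)=e(0)$. We claim that $\psi$ is continuous. Let $z^i\to z$. Since $f_p$ is continuous, the associated functions $\zeta^i$, $u^i$ and $d^i$ converge almost everywhere. The functions $e^i$ are uniformly Lipschitz and satisfy (20). By dominated convergence, every locally uniform limit of a subsequence solves (18) and (19) for $z$. By uniqueness, this limit is $e$, which proves the claim.

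**Step 3: The reset value.** For small $\eta$, the ball $\{z:|z-x_0|\le2C_1\eta|x_0|\}$ lies in $\mathcal X_{2c}$, and its points satisfy $|z|\le2|x_0|$. By (20), the map $z\mapsto x_0-\psi(z)$ sends this ball into itself.

Brouwer's theorem gives a point $z_0$ with $z_0+\psi(z_0)=x_0$. If $z_0$ is transmitted, the plant trajectory is $x=\zeta+e$. The exponential estimate follows from (17) and (20).

**Step 4: The convergence criterion.** We have $\sigma\gamma(s)\le2\beta_0s$ near $s=0$, and $S$ enters this region within a uniformly bounded time. Hence
$$S(t,x_0)\ge C^{-1}e^{-2\beta_0t}V(x_0).$$
On the other hand, $V(x(t))\le Ce^{-2\beta t}V(x_0)$. Thus (4) holds for $t\ge T_1$, where $T_1$ is independent of $\eta$ and $x_0$.

On $[0,T_1]$, the bound $|\dot\zeta|\le C|\zeta|$ gives $|\zeta(t)|\ge|z_0|/C$. For small $\eta$, estimate (20) then yields
$$|x(t)-\hat x_{\lfloor t/h\rfloor}|\le C\eta|x(t)|.$$
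After decreasing $\eta^*$ once more, we obtain
$$\tfrac d{dt}V(x)\le-(1-C\eta)\gamma(V(x))\le-\sigma\gamma(V(x))$$
while $x\in\mathcal X_{2c}$. Hence $x$ stays in $\mathcal X_c$, and the comparison principle gives (4) on $[0,T_1]$. ∎

### D. Proof for Theorem 2

Between transmissions, the state $(x,\hat x)$ evolves under a $C^1$ map with linearization
$$x_{k+1}=Ax_k+BK\hat x_k,\qquad\hat x_{k+1}=P\hat x_k .$$
The solution of the linearization from $(x,z)$ satisfies
$$A^{-k}Qx_k=Qx+\sum_{j<k}A^{-j-1}QBKP^jz .$$
The matrices $A^{-k}Q$ grow at most polynomially. Exponential decay of the solution therefore implies $Qx+\Pi z=0$.

Conversely, suppose that $Qx+\Pi z=0$. Then $Qx_k=-\Pi P^kz$, and $(I-Q)x_k$ solves a Schur system with an exponentially decaying input. The stable subspace of the linearization is thus
$$E^s=\{(x,z):Qx+\Pi z=0\}.$$
The range of $\Pi$ lies in that of $Q$. Hence the projection $(x,z)\mapsto x$ maps $E^s$ onto $\mathbb R^n$ if and only if (b) holds.

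Suppose that (b) holds. We use the stable manifold theorem for $C^1$ maps, which need not be invertible [28, Theorem 5.1]. It gives a local $C^1$ manifold through the origin, tangent to $E^s$, whose orbits satisfy
$$|(x_k,\hat x_k)|\le C\varrho^k|(x_0,\hat x_0)|\quad\text{for some }\varrho<1.$$
The projection of this manifold to $x$ is a submersion at the origin. A local $C^1$ section $x_0\mapsto(x_0,z_0(x_0))$ with $z_0(0)=0$ yields (a).

Suppose that (a) holds. Fix $x$, and apply (a) to $x_0=sx$. The rescaled reset values $z_0/s$ are bounded, so they converge to some $z$ along a sequence $s\to0$. The rescaled trajectories converge to the solution of the linearization from $(x,z)$, which inherits the exponential bound. Hence $(x,z)\in E^s$. Since $x$ was arbitrary, (b) follows.

The Schur matrices form a connected open set, on which $\Pi$ is real analytic. If $P=A+BK$ is Schur, the series telescopes:
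$$\Pi(P)=\sum_{j\ge0}\big(A^{-j-1}QP^{j+1}-A^{-j}QP^j\big)=-Q .$$
Some minor of $\Pi$ of order $\operatorname{rank}Q$ is therefore not identically zero. Its zero set is relatively closed and has measure zero.

Finally, the case $Q=0$ is trivial. If $Q$ has rank one, with eigenvalue $\mu$, then $\Pi(P)=QBK(\mu I-P)^{-1}$. This is nonzero, since $QBK=0$ would give $Q(A+BK)=\mu Q$ with $|\mu|\ge1$. ∎

### E. Proof for Theorem 3

**Step 1: The tolerance.** Suppose that $y_{k+1}=G_k(y_k)+w_k$ for $k\ge a$, with $|w_k|\le s$ and $|y_a-\bar x_a|\le s$, where $s\le1/C$. By induction, Assumption 2 gives
$$|y_{k+1}-\bar x_{k+1}|_{k+1}\le\rho|y_k-\bar x_k|_k+K_0s,\qquad\text{and hence}\qquad|y_k-\bar x_k|\le Cs. \tag{21}$$

Algorithm 1 enforces $|e_k|\le\Delta$ for all $k$. Thus
$$x_{k+1}=F(x_k,\kappa_k(x_k-e_k))=G_k(x_k)+O(\Delta).$$
The last expression remains valid with an added disturbance of size $\delta\le\Delta$. By (21), condition (5) holds with $r=C_0\Delta$ for a suitable constant $C_0$. This defines $C_0$. We take $C\ge C_0$, so that $\varepsilon\le\Delta$.

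**Step 2: Existence of a good reset.** Let $a$ be a transmission time, let $b\ge a$, and define
$$\mathcal E=\{(e_a,\dots,e_b):|e_k|\le\Delta/2\text{ for all }k\}.$$
For $e\in\mathcal E$, run the prediction from $\hat x_a=x_a-e_a$. By Step 1 and (21), it satisfies $|\hat x_k-\bar x_k|\le C\Delta$.

Define $w_k(e)=d_k+\varphi_k$ by the formulas for $d_k$ and $\varphi_k$ in Section III. This function is continuous in $e$. By (8), it satisfies $|w_k(e)|\le\varepsilon+C_2\Delta^2$ for a constant $C_2$.

Suppose that
$$\Gamma(a,b)\le M_*:=\frac{\Delta}{2(\varepsilon+C_2\Delta^2)} .$$
Then the set
$$\Psi(e)=\{e'\in\mathcal E:e'_{k+1}=A_ke'_k+w_k(e)\text{ for }a\le k<b\}$$
is nonempty by the definition of $\Gamma$. It is convex and compact, and $\Psi$ has a closed graph. Kakutani's theorem gives a point $e\in\Psi(e)$.

For this point, $\hat x_k+e_k$ solves (2) with the inputs $\kappa_k(\hat x_k)$, and it starts at $x_a$. Hence $z=x_a-e_a$ satisfies $J(z)>b-a$.

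**Step 3: Counting.** Let $a<b$ be consecutive transmission times, and let $z$ be the value sent at time $a$. Without disturbances, the error at time $b$ before the reset exceeds $\Delta$, so $J(z)\le b-a$. Since $z$ maximizes $J$, Step 2 gives
$$\Gamma(a,b)>M_*\ge\frac r{C(\varepsilon+r^2)} .$$
This proves (a).

With disturbances, either $\Gamma(a,b)>M_*$ again, or $J(z)>b-a$. In the second case, let $\tilde x_k$ be the difference between the true state and the state simulated at time $a$. Both are driven by the same inputs. We have $\tilde x_a=0$ and $|\tilde x_b|>\Delta/2$.

For $a\le k<b$, both states and the input are within $Cr$ of the reference. Therefore,
$$\tilde x_{k+1}=(A_k+E_k)\tilde x_k+v_k,\qquad\|E_k\|\le Cr .$$
The discrete Gronwall inequality gives $|\tilde x_b|\le C''\delta\, e^{(\lambda+C''r)(b-a)}$, where $C''$ also depends on $K_1$ and $\lambda$. With $C'=2C_0C''$, we obtain
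$$b-a\ge\frac{\ln(r/(C'\delta))}{\lambda+C'r}.$$
Adding the numbers of intervals of the two kinds proves (c).

**Step 4: The lower bound.** Take the intervals (10) for $M=4r/\varepsilon$. On each of them, choose a forcing $(d_k^*)$ that attains the maximum in the definition of $\Gamma$. Set $d_k^*=0$ at all other times. The prediction $f_{p,k}=G_k-\varepsilon d_k^*$ is $\varepsilon$-accurate.

Let $[a,b]\subseteq[0,T]$ be one of these intervals, and write $\Gamma=\Gamma(a,b)$. Suppose that a strategy keeps the tolerance $r$ and has no transmission in $[a+1,b]$. Then $|e_k|\le2r$ on $[a,b]$. Moreover, (7) holds there with $d_k=\varepsilon d_k^*$, and (8) together with $Cr^2\le\varepsilon$ gives $|\varphi_k|\le\varepsilon/2$.

By the definition of $\Gamma$, equation (9) with the forcing $\varphi_k$ has a solution $e'$ with $|e_k'|\le\Gamma\varepsilon/2$. The sequence $(e-e')/\varepsilon$ solves (9) with the forcing $d^*$. Hence
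$$\Gamma\le\frac{2r}\varepsilon+\frac\Gamma2,$$
which contradicts $\Gamma>4r/\varepsilon$.

Each of the disjoint sets $[a_i+1,b_i]$ therefore contains a transmission. Together with the transmission at $k=0$, this proves (b). ∎

### F. Proof for Theorem 4

By (16), for large $M$,
$$\bar H(4M)\le R(M)\le\bar H\big(M/(2C)\big).$$
For the statements on $R$, it therefore suffices to estimate $\bar H$. For the almost sure statements, monotonicity allows us to consider only integer $M$.

**Part (i).** An exponential dichotomy makes $\Gamma$ bounded. The term $H$ in (15) then vanishes when $\varepsilon/r$ and $r$ are small enough. This gives the second statement, which implies the third.

Suppose that the third statement holds. Choose $\varepsilon$ so small that Theorem 3(b) applies with $r=M\varepsilon$. Then the construction (10) for the level $4M$ must stop. Hence $\sup_b\Gamma(a,b)\le4M$ for some $a$. Solving (9) backward on $[0,a]$ gives $\sup_b\Gamma(0,b)<\infty$. Proposition 1 now yields the dichotomy.

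**Part (ii).** Let $X$ be the monodromy matrix. By (12) and monotonicity, it suffices to study the gain of $e_{j+1}=Xe_j+d_j$ on $[0,J]$.

Solve the unstable spectral component backward from zero, and the other components forward from zero. This gives a bounded gain if $X$ has no eigenvalue on the unit circle. Otherwise, it gives a gain of at most $CJ^q$.

For the lower bound, choose a chain of complex row vectors
$$p_0=0,\qquad p_1\ne0,\qquad p_iX=\mu p_i+p_{i-1}\quad(1\le i\le q),$$
with $|\mu|=1$. Let $d_j=\mu^jd$, where $p_1d=1$. Let $\mathsf S$ denote the forward shift. Since $(\mathsf S-\mu)\mu^j=0$, every solution satisfies
$$(\mathsf S-\mu)^q\,(p_qe_j)=\mu^j .$$
Thus $\mu^{-j}p_qe_j$ is a polynomial in $j$ of degree $q$, and its leading coefficient has modulus $1/q!$.

Taking the $q$-th difference with step $\lfloor J/q\rfloor$ shows that $\max_j|e_j|\ge J^q/C$ for $J\ge q$. The same bound, with a larger $C$, holds for the real or the imaginary part of the forcing.

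Hence $\Gamma(a,a+\ell)$ is comparable to $\ell^q$ for large $\ell$, uniformly in $a$. It follows that $\bar H(M)$ is comparable to $M^{-1/q}$.

**Two estimates for parts (iii) and (iv).** Fix $\ell\in\mathbb N$, and consider the intervals counted by $H(T,M)$. At most $T/\ell$ of them are longer than $\ell$.

By (11), each remaining interval $[a,b]$ has length at least $(\ln M)/C$. Each $k\in[a,b-1]$ with $k\ge\ell$ satisfies $\Gamma(k-\ell,k+\ell)>M$, because $[k-\ell,k+\ell]$ contains $[a,b]$. Birkhoff's ergodic theorem gives, almost surely,
$$\bar H(M)\le\frac1\ell+\frac{C}{\ln M}\,\mathbb P\big(\Gamma(0,2\ell)>M\big). \tag{22}$$

Next, suppose that no Lyapunov exponent is zero. Let $\nu$ be the number of positive exponents, and set $\chi=\min_i|\lambda_i|$. Call a time $a$ *$m$-regular* if
$$\Big|\ln\|\wedge^i\Phi(a+m',a)\|-m'(\lambda_1+\dots+\lambda_i)\Big|\le\frac{\chi m}6$$
for all $i\in\{1,\dots,n\}$ and $m'\in\{m,2m\}$. Let $\pi_m$ be the probability that $0$ is not $m$-regular. By (14), $\pi_m\to0$.

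Suppose that $0,m,\dots,(J-1)m$ are all $m$-regular. Then the matrices $B_j=\Phi((j+1)m,jm)$ satisfy the hypotheses of Lemma 1 with
$$\mu=e^{2\chi m/3},\qquad\omega=e^{-\chi m/2},$$
as soon as $e^{\chi m/6}\ge12$. Together with (12) and a union bound, this gives
$$\mathbb P\big(\Gamma(0,Jm)>e^{C_3m}\big)\le J\pi_m\qquad\text{for all }J\text{ and all large }m . \tag{23}$$
The constant $C_3$ depends only on $n$ and on the bounds for $\|A_k\|$ and $\|A_k^{-1}\|$.

**Part (iii), compensated resets.** Fix an even $J$. Choose $s\in(0,1/J]$ such that none of the numbers $\lambda_i+s$ is zero, and apply (23) to the matrices $e^sA_k$. Since $s\le1$, the constant $C_3$ can be chosen independently of $s$ and $J$. By (13),
$$\mathbb P\big(\Gamma(0,Jm)>e^{(C_3+1)m}\big)\to0\quad\text{as }m\to\infty .$$
Use (22) with $m=\lfloor\ln M/(C_3+1)\rfloor$ and $\ell=Jm/2$. This gives
$$\limsup_{M\to\infty}\bar H(M)\ln M\le\frac{2(C_3+1)}J .$$
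Since $J$ is arbitrary, the limit is zero.

**Part (iii), state resets.** There is nothing to prove if $\lambda_1\le0$. Otherwise, fix $\lambda'\in(0,\lambda_1)$, and let $L=1+\lceil\ln(4M)/\lambda'\rceil$. Call a time $a$ *expanding* if $\|\Phi(a+L,a+1)\|>4M$.

By Birkhoff's theorem, the expanding times have a density $p_M$, and (14) shows that $p_M\to1$. In some residue class modulo $L$, they therefore have upper density at least $p_M/L$.

At each expanding time $a$ in this class, let $d_a^*$ be a unit vector with $|\Phi(a+L,a+1)d_a^*|>4M$. Set $d_k^*=0$ at all other times, and take $f_{p,k}=G_k-\varepsilon d_k^*$.

Consider a strategy with state resets that keeps the tolerance $M\varepsilon$. Suppose that $e_a=0$ at a selected time $a$, and that there is no transmission in $[a+1,a+L]$. Then (7) and (8) give
$$|e_{a+L}|\ge4M\varepsilon-e^{CL}M^2\varepsilon^2>2M\varepsilon$$
for small $\varepsilon$. This contradicts (5), so a transmission does occur in $[a+1,a+L]$.

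After this transmission, the error is zero until the next selected time, because the prediction is exact in between. The error is also zero at the first selected time. By induction, every selected time costs a transmission. Hence $R_s(M)\ge p_M/L$. Letting $M\to\infty$ and then $\lambda'\to\lambda_1$ proves the claim.

**Part (iv), upper bound.** Apply Lemma 2 to the exterior powers of the monodromy matrices. Incomplete maneuvers at the ends of a window change the logarithms of the norms only by a constant. Hence $\pi_m\le Ce^{-2c_1m}$ for some $c_1>0$.

In (22) and (23), take
$$m=\lfloor\ln M/C_3\rfloor,\qquad J=2\lceil e^{c_1m}\rceil,\qquad\ell=Jm/2 .$$
This gives $\bar H(M)\le Ce^{-c_1m}\le CM^{-c_1/C_3}$. Any $\theta_1\in(0,c_1/C_3)$ is therefore admissible.

**Part (iv), lower bound.** Let $X$ and $X'$ be the two monodromy matrices, with $\nu<\nu'$ unstable eigenvalues, respectively. The unstable subspace of $X$ and the stable subspace of $X'$ span a space of dimension at most $\nu+n-\nu'<n$. Choose a unit vector $y$ orthogonal to both. Then, for some $c_2>0$,
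$$|y^\top X^m|+|y^\top(X')^{-m}|\le Ce^{-c_2m}.$$

Consider an interval $[a,b]$ in which the first maneuver is executed $m$ times and then the second is executed $m$ times. Apply the forcing $y$ at the last step of the first half, and no forcing at other times. Every solution of (9) satisfies $(X')^{-m}e_b=X^me_a+y$. Multiplying by $y^\top$ gives
$$1\le Ce^{-c_2m}\max\{|e_a|,|e_b|\}.$$
Hence $\Gamma(a,b)>M$ for $m=\lceil C\ln M\rceil$, with a suitable constant $C$.

Divide the reference into consecutive groups of $2m$ maneuvers. By the law of large numbers, a fraction $p^m$ of the groups shows this pattern, where $p>0$ is the product of the two maneuver probabilities. Thus
$$\bar H(M)\ge \frac{p^m}{Cm},$$
which is bounded below by a negative power of $M$ for large $M$. ∎
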